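# Minimally Infeasible Subsystems without Farkas's Lemma

Claude

*Autonomous unpublished manuscript*

*Gleeson and Ryan proved that the minimally infeasible subsystems of a finite system of rational linear inequalities are indexed by the supports of the vertices of an associated polyhedron. We give a short proof from basic linear algebra, in which each vertex appears as the vector of column sums of a nonnegative inverse matrix.*

Consider a system $Ax\le b$ of $m$ inequalities in $n$ unknowns, with rational data. A subsystem is *minimally infeasible* if it has no solution, but acquires one whenever a single inequality is deleted. Gleeson and Ryan [5] showed that these subsystems can be read off from the vertices of

$$P=\{y\in Q^m \mid y^TA=0,\ y^Tb\le -1,\ y\ge 0\}.$$

The purpose of this note is to prove their theorem more simply.

The proof in [5] has three ingredients: Farkas's Lemma, the generation of a pointed polyhedral cone by its extreme rays, and a lemma matching certain extreme rays with the vertices of $P$. Another proof appears in Pfetsch's thesis [8]. In [6, Theorem 3.5], Kellner, Pfetsch and Theobald give a short argument for one direction, in the setting of semidefinite systems. It uses a Farkas-type alternative and the existence of an extreme point.

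An appeal to Farkas's Lemma leaves the main difficulty elsewhere. Indeed, the theorem implies at once that $P$ is nonempty when $Ax\le b$ is infeasible, and this is the hard half of that lemma. A complete proof along these lines must first produce nonnegative multipliers, and then argue separately to obtain a vertex.

The work closest to ours is the proof of Farkas's Lemma by Conforti, Di Summa and Zambelli [2], presented by von Stengel in [11, Section 10]. They start from a minimally infeasible system and take the multipliers from the unsolvable equations $Ax=b$. We borrow this plan. To control the signs of the multipliers, they turn the inequalities into equations one at a time, proving by induction that each intermediate system is minimally infeasible.

We replace that induction by one observation. For each inequality of a minimally infeasible system, choose any point satisfying all the others. The residuals of these points form a square matrix $M$ with a nonnegative inverse, and the multipliers must be $y^T=\mathbf 1^TM^{-1}$, where $\mathbf 1$ is the vector of ones. This formula shows both that $y$ is positive and that it is unique, and uniqueness is what makes it a vertex. No intermediate systems, extreme rays, pivoting or limits are needed. We assume only two facts of linear algebra: a square matrix with trivial kernel is invertible, and a vector outside a subspace is sent to $-1$ by some linear functional that vanishes on the subspace.

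The individual ingredients are classical. Lemma 1 below belongs to the theory of M-matrices (see [4] and [1, Chapter 6]). The statement of Lemma 2 goes back to Motzkin [7] and Fan [3]. Choosing a point in all but one of the given sets, and splitting a vector into positive and negative parts, are the devices of Radon's proof of Helly's Theorem [9]. The final perturbation of a vertex is standard in linear programming. Our contribution is the derivation of Lemma 2 from Lemma 1, which to our knowledge has not been used to prove this theorem.

## 1. Identifying the Vertices

The *support* of a vector $y$ is the set $\{i\mid y_i\ne0\}$. A point $v\in P$ is a *vertex*, or extreme point, if $d=0$ is the only vector for which both $v+d$ and $v-d$ lie in $P$. The empty subsystem is feasible. As in [5], all vectors are rational, although the proofs hold word for word over the reals or any other ordered field.

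**Theorem** (Gleeson and Ryan). *Let $A\in Q^{m\times n}$ and $b\in Q^m$. A set $S\subseteq\{1,\dots,m\}$ indexes a minimally infeasible subsystem of $Ax\le b$ if and only if $S$ is the support of a vertex of $P$. Moreover, that vertex is unique.*

**Example.** Of the five inequalities in Van Loon's example [10], also used in [5], the first three form the minimally infeasible subsystem

$$x_1-x_2\le 0,\qquad 2x_2\le 1,\qquad -x_1-x_2\le -2.$$

The points $(2,0)$, $(1,1)$ and $(0,0)$ violate only the first, second and third of these, respectively. Taking their residuals (left side minus right side) as columns gives

$$M=\begin{bmatrix}2&0&0\\-1&1&-1\\0&0&2\end{bmatrix},\qquad M^{-1}=\begin{bmatrix}1/2&0&0\\1/2&1&1/2\\0&0&1/2\end{bmatrix}.$$

Each column of $M^{-1}$ sums to $1$. Appending zeros for the other two inequalities, we recover the vertex $(1,1,1,0,0)$ found in [5] by pivoting.

The next two lemmas show that this calculation always succeeds.

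**Lemma 1.** *Let $M$ be a square matrix whose off-diagonal entries are nonpositive. Suppose that $q=0$ is the only vector with $q\ge0$ and $Mq\le0$. Then $M$ is invertible and every entry of $M^{-1}$ is nonnegative.*

*Proof.* We claim that $Mu\ge0$ implies $u\ge0$. Write $u=p-q$, where $p,q\ge0$ have disjoint supports, so that $Mq\le Mp$. Fix an index $i$. If $q_i=0$, then $(Mq)_i\le0$, because only off-diagonal entries contribute. Otherwise $p_i=0$, and for the same reason $(Mq)_i\le(Mp)_i\le0$. Hence $Mq\le0$, so $q=0$, and the claim follows.

If $Mu=0$, the claim applied to $u$ and $-u$ gives $u=0$. Thus $M$ is invertible. Each column $u$ of $M^{-1}$ satisfies $Mu\ge0$, and so is nonnegative. ∎

**Lemma 2.** *If the system $Ax\le b$ is itself minimally infeasible, then the equations*

$$y^TA=0,\qquad y^Tb=-1\tag{1}$$

*have exactly one solution, and all its components are positive.*

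*Proof.* For each $j$, choose a point $x^j$ satisfying all the inequalities other than the $j$th. Let $M$ be the square matrix whose $j$th column is $Ax^j-b$. Its off-diagonal entries are nonpositive. If a nonzero $q\ge0$ had $Mq\le0$, we could scale it so that $\sum_jq_j=1$. Then $x=\sum_jq_jx^j$ would satisfy $Ax-b=Mq\le0$, contrary to infeasibility. So Lemma 1 applies to $M$.

Infeasibility also puts $b$ outside the column space of $A$, so (1) has a solution. Any solution $y$ satisfies $y^T(Ax^j-b)=1$ for all $j$. That is, $y^TM=\mathbf 1^T$, or

$$y^T=\mathbf 1^TM^{-1}.$$

This determines $y$. Its components are positive because $M^{-1}$ is nonnegative and has no zero column. ∎

It remains to identify these solutions with the vertices of $P$.

*Proof of Theorem.* Suppose that $S$ indexes a minimally infeasible subsystem. By Lemma 2, applied to that subsystem, exactly one solution $y^S\in Q^m$ of (1) vanishes outside $S$, and it is positive on $S$. Thus $y^S$ lies in $P$ and has support $S$. If $y^S\pm d\in P$, then $d^TA=0$, $\pm d^Tb\le0$, and $\pm d_i\ge0$ for $i\notin S$. Hence $y^S+d$ also solves (1) and vanishes outside $S$, which forces $d=0$. Therefore $y^S$ is a vertex.

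Conversely, let $v$ be a vertex. Its support indexes an infeasible subsystem, since a solution $x$ of that subsystem would give $0=v^TAx\le v^Tb\le-1$. Let $S$ be a smallest subset of the support that indexes an infeasible subsystem. This subsystem is minimally infeasible, so we may put $d=v-y^S$. Then $d^TA=0$, $d^Tb\le0$, and $d$ vanishes wherever $v$ does. Consequently $v+\varepsilon d\in P$ for a sufficiently small $\varepsilon\in(0,1)$. By convexity, $v-\varepsilon d=(1-\varepsilon)v+\varepsilon y^S$ lies in $P$ as well. Since $v$ is a vertex, $d=0$.

The vertices of $P$ are therefore precisely the vectors $y^S$, one for each minimally infeasible subsystem. ∎
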